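# Exact Minimax Risk of Regression with Measurement Errors on an Interval, with an Application to Additive Functional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—A regression function is estimated on an interval from predictors contaminated by Gaussian errors with known variance $\sigma^2$. The function has integer Sobolev smoothness $\alpha$ and power $Q$ on the interval, and no smoothness is assumed elsewhere. The design density is bounded away from zero and infinity on the interval, and the response has a bounded second moment. We prove that the minimax MISE is asymptotic to
$$Qv^2\Big[\frac{(2\alpha+1)\,\sigma\ln\ln n}{2\pi\sqrt{\ln n}}\Big]^{2\alpha},$$
where $v$ is the norm of $\alpha$-fold integration on $L_2[0,1]$. Thus neither the constant nor the rate of Efromovich's lower bound is attainable in this model. Our estimator needs neither knowledge nor smoothness of the design. For smooth designs we also find how far from the end points the loss must be taken for the earlier constant to be correct. The exact risk is also obtained for other supersmooth errors and for the uniform norm. It yields necessary and sufficient conditions on the number of components in additive functional regression with independent scores.

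**Keywords:** additive model, boundary layer, measurement error, MISE, outer function, sharp minimax

## 1. INTRODUCTION

Let $X$ be a predictor with density $f$, let $Y$ be a response, and set $g(x):=\mathbb E\{Y|X=x\}$. The predictor is hidden, and the data are $n$ independent copies of $(Z,Y)$, where
$$Z=X+\sigma\eta. \tag{1}$$
The scale $\sigma$ is known and $\eta$ is independent of $(X,Y)$. In this section $\eta$ is standard normal and $\sigma$ is fixed. The task is to recover $g$ on an interval $[a,b]$ with small mean integrated squared error (MISE).

Fan and Truong [8] showed that the optimal rate for a regression with $\alpha$ bounded derivatives is $(\ln n)^{-\alpha}$. Efromovich [7] asked for the constant. He considered regressions satisfying
$$\int_a^b[g^{(\alpha)}(x)]^2dx\le Q \tag{2}$$
and designs that are smooth and bounded below on $[a,b]$. He proved that the minimax MISE, even for an oracle who knows the design, is at least
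$$Q\sigma^{2\alpha}(\ln n)^{-\alpha}(1+o(1)). \tag{3}$$

This bound is called sharp in [7] on the strength of a series estimator related to [10]. That estimator, however, is studied in a smaller model, where $X$ is uniform on the interval and $g$ is periodic. In the model of the lower bound, the predictor may fall outside $[a,b]$, where $g$ need not be smooth. The measurement error then carries such observations into the interval.

This paper finds the minimax MISE $R_n$ in that model. Under a bound on $\mathbb EY^2$,
$$R_n\sim Qv^2\Big[\frac{(2\alpha+1)\,\sigma\ln\ln n}{2\pi\sqrt{\ln n}}\Big]^{2\alpha}, \tag{4}$$
where $v$ is the norm of $\alpha$-fold integration on $L_2[0,1]$. For $\alpha=1$ the right side equals $9Q\sigma^2(\ln\ln n)^2/(\pi^4\ln n)$. The inequality (3) is therefore true, but it misses the risk by an unbounded factor. Formula (4) remains valid when the design is unknown and is only bounded away from zero and infinity on $[a,b]$.

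The reason is a blind layer at each end point. The data reveal frequencies up to about $T=\sqrt{\ln n}/\sigma$. A function satisfying (2) can put all its power into a layer of width of order $T^{-1}\ln T$, and a suitable function outside the interval can cancel all its visible frequencies. We determine the exact width of this layer.

Sharp constants in supersmooth density deconvolution are known under global smoothness [2, 6]. The regression theory of [3] also uses global smoothness, of $f$ and $gf$. End points of the *support* are studied in [13, 17]. That is a different problem, because there the function is known to vanish outside. Rates for kernel estimators with contaminated functional predictors are given in [9]. We are not aware of an earlier result identifying the blind layer.

Several tools are borrowed. The use of two hypotheses for a sharp integrated risk follows [7]; see also [2] and the optimal recovery viewpoint of [5]. Deconvolved local polynomials are due to Delaigle, Fan and Carroll [4]. Our kernels and least favorable functions are built from an outer function of the kind used in Carleman-type recovery formulas [15]. The factor $2/\pi$ in the width of the layer comes from Bode's relation between the attenuation and the delay of a causal filter [1].

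Section 2 presents the exact risk and the estimator. Section 3 treats functional regression. Proofs are in Section 4, and Section 5 concludes.

## 2. SHARP MINIMAX RISK

We allow any known error law whose characteristic function $\phi$ has no zeros, is continuously differentiable for large $|t|$, and satisfies, for some $\gamma>0$,
$$|\phi(t)|^2=e^{-(1+o(1))|t|^\gamma},\qquad |\phi'(t)|^2\le e^{-(1+o(1))|t|^\gamma},\qquad |t|\to\infty. \tag{5}$$
The standard normal law has $\gamma=2$, and a suitably scaled Cauchy law has $\gamma=1$. As in [7], $\sigma$ may depend on $n$. We assume throughout that
$$\sigma\ge\sigma_0>0,\qquad T:=\sigma^{-1}(\ln n)^{1/\gamma}\to\infty. \tag{6}$$

Fix an integer $\alpha\ge1$, an exponent $1<q\le\infty$, and constants $Q,M>0$ and $Q_0>\max(1,b-a)$. Write $\|\cdot\|_q$ for the norm of $L_q[a,b]$. Let $\mathcal P_1$ be the set of laws of $(X,Y)$ for which $g^{(\alpha-1)}$ is absolutely continuous on $[a,b]$ and
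$$\|g^{(\alpha)}\|_q^2\le Q,\qquad Q_0^{-1}\le f\le Q_0\ \text{ on }[a,b],\qquad \mathbb EY^2\le M. \tag{7}$$
Let $\mathcal P_\infty$ be the subset in which $f\le Q_0$ on the whole line and $Y^2\le M$ almost surely.

For the model $\mathcal P_r$, $r\in\{1,\infty\}$, put
$$\kappa:=\alpha-\frac1q+\frac1r,\qquad d:=\frac{2\kappa}{\pi}\,\frac{\ln T}{T}. \tag{8}$$
The number $d$ is the width of the blind layer. Let $v=v_{\alpha,q}$ be the norm on $L_q[0,1]$ of the operator
$$u\mapsto\int_0^x\frac{(x-y)^{\alpha-1}}{(\alpha-1)!}u(y)\,dy .$$
For example, $v_{1,2}=2/\pi$ and $v_{\alpha,\infty}=1/\alpha!$.

**Theorem 1.** *Assume (5) and (6), and let $r\in\{1,\infty\}$. Then*
$$\inf_{\tilde g}\sup_{\mathcal P_r}\mathbb E\|\tilde g-g\|_q^2\ge Qv^2d^{2\alpha}(1+o(1)). \tag{9}$$
*This holds even if $\tilde g$ knows $f$ and only designs that are constant on $[a,b]$ are considered. For $r=\infty$, one design that does not depend on $n$ suffices.*

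We now describe an estimator that attains (9). Write $\mathcal Fu(t)=\int e^{itx}u(x)dx$, and call the support of $\mathcal Fu$ the spectrum of $u$. Fix $\varepsilon\in(0,1)$ and set
$$\tau=(1-\varepsilon)T,\qquad \theta=(1-\varepsilon)\pi/2,\qquad D=(1-\varepsilon)^{-2}d,\qquad N=\tau D. \tag{10}$$
Section 4 constructs Schwartz functions $w_N\ge0$ with spectrum in $[-1,1]$. They converge in the Schwartz space to a nonzero limit as $N\to\infty$. For a constant $C_*$ and every $i$, they satisfy
$$(1+|u|)^iw_N(u)\le C_ie^{-\theta N},\qquad u\notin(-N,C_*N). \tag{11}$$

Define
$$\zeta_{x,k}(y)=\tau w_N(\tau(y-x))[\tau(y-x)]^k,\qquad \zeta^\sharp_{x,k}(z)=\frac1{2\pi}\int e^{-itz}\frac{\mathcal F\zeta_{x,k}(t)}{\phi(-\sigma t)}\,dt ,$$
so that $\mathbb E\{\zeta_{x,k}^\sharp(Z)|X,Y\}=\zeta_{x,k}(X)$. With $0\le k,l<\alpha$, form
$$\hat G_x=\Big(\frac1n\sum_{i=1}^n\zeta^\sharp_{x,k+l}(Z_i)\Big)_{k,l},\qquad \hat m_x=\Big(\frac1n\sum_{i=1}^nY_i\zeta^\sharp_{x,k}(Z_i)\Big)_k .$$
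Let $\hat\xi_x=\hat G_x^{-1}\hat m_x$ if the least eigenvalue of $\hat G_x$ is at least $1/\ln n$, and let $\hat\xi_x=0$ otherwise. On the left half of the interval put
$$\hat g(x)=\begin{cases}\hat\xi_{x,0},& a+D\le x\le(a+b)/2,\\[2pt] \sum_{k<\alpha}\hat\xi_{a+D,k}\,[\tau(x-a-D)]^k,& a\le x<a+D.\end{cases} \tag{12}$$
On the right half use the mirror image of this construction. In words, we fit local polynomials outside the two layers and extrapolate into them.

**Theorem 2.** *Assume (5) and (6), and let $r\in\{1,\infty\}$. The estimator (12) does not use $f$, $Q$, $Q_0$ or $M$, and*
$$\sup_{\mathcal P_r}\mathbb E\|\hat g-g\|_q^2\le(1-\varepsilon)^{-4\alpha}Qv^2d^{2\alpha}(1+o(1)). \tag{13}$$
*Consequently the minimax risk over $\mathcal P_r$ is asymptotic to $Qv^2d^{2\alpha}$, whether or not the design is known.*

Formula (4) is the case $q=2$, $r=1$, $\gamma=2$. It also holds for the design class of [7], defined by $f>Q_0^{-1}$ and $|f^{(\alpha)}|<Q_0$ on $[a,b]$. Indeed, that class contains the designs used for Theorem 1, and its members are uniformly bounded on $[a,b]$. No moment bound is stated in [7], and removing ours can only increase the risk.

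The case $r=\infty$ shows that the extra logarithm is not caused by unbounded responses or concentrated designs. Excluding them only replaces $2\alpha+1$ by $2\alpha-1$ in (4). The case $q=\infty$ gives the exact uniform risk under a bounded $\alpha$th derivative.

Unlike the estimator of [7], the estimator (12) depends on $\alpha$. For the MISE, Lepski's rule [12] removes this dependence at no asymptotic cost. Fix $\alpha^*$, let $\hat g_k$ be (12) built for smoothness $k$, and let $\hat\alpha$ be the largest $l\le\alpha^*$ such that
$$\|\hat g_l-\hat g_k\|_2\le\varepsilon(T^{-1}\ln T)^k\quad\text{for all }1\le k<l .$$

**Corollary 1.** *In the setting of Theorem 2, let $q=2$ and $\alpha\le\alpha^*$. Then*
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\ (Qv^2d^{2\alpha})^{-1}\sup_{\mathcal P_r}\mathbb E\|\hat g_{\hat\alpha}-g\|_2^2=1 .$$

The next result connects (3) with (4). We keep the assumptions on $[a,b]$ but remove a margin of width $\mu$ at each end from the loss.

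**Theorem 3.** *Assume (5) and (6), and let $q=2$ and $r\in\{1,\infty\}$. Restrict $\mathcal P_r$ to designs with $|f^{(\alpha)}|\le Q_0$ on $[a,b]$. Let $R_n(\mu)$ be the minimax MISE on $[a+\mu,b-\mu]$, where $0\le\mu\le(b-a)/4$ and $\mu/d\to\lambda\in[0,\infty]$. Whether or not the design is known,*
$$R_n(\mu)\sim\begin{cases}Qv^2(1-\lambda)^{2\alpha}d^{2\alpha},&0\le\lambda<1,\\[2pt] Q\,(1-1/\lambda)^{-\alpha}\,T^{-2\alpha},&1<\lambda\le\infty.\end{cases} \tag{14}$$

The classical rate thus returns as soon as the margin exceeds the blind layer by a fixed factor. At distance $\lambda d$ from an end point, however, the usable bandwidth is only $T\sqrt{1-1/\lambda}$. Since $R_n(\mu)$ is monotone in $\mu$, the value $QT^{-2\alpha}$ in (3) is exact if and only if $\mu/d\to\infty$.

## 3. APPLICATION TO ADDITIVE FUNCTIONAL REGRESSION

In [7], a random curve is observed with Brownian error and represented by its first $p=p_n$ Fourier coefficients. After rescaling, the observed scores are
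$$Z_j=X_j+\nu j^\beta\eta_j,\qquad j=1,\dots,p. \tag{15}$$
Here $\nu,\beta>0$ are known, and the $\eta_j$ are independent standard normal variables, independent of the scores and the response. The regression is additive:
$$\mathbb E\{Y|X_1,\dots,X_p\}=g_1(X_1)+\dots+g_p(X_p). \tag{16}$$

We assume that the scores are independent, as in [14], with unknown densities lying between $Q_0^{-1}$ and $Q_0$ on $[a,b]$. We also assume
$$\mathbb Eg_j(X_j)=0,\qquad \mathbb Eg_j^2(X_j)\le M,\qquad \mathbb EY^2\le Mp .$$
The risk is the sum of the componentwise MISEs, $\sum_j\mathbb E\|\tilde g_j-g_j\|_2^2$.

Following [7], we consider two scenarios. Let $R_n^*$ be the minimax risk when $\|g_j^{(\alpha)}\|_2^2\le Q$ for each $j$. Let $R_n'$ be the minimax risk when $\sum_j\|g_j^{(\alpha)}\|_2^2\le Q$. Put
$$T_j=\frac{\sqrt{\ln n}}{\nu j^\beta},\qquad d_j(J)=\frac{(2\alpha+1)\ln T_j+\ln J}{\pi T_j},\qquad \ell_n=\frac{\ln n}{(\ln\ln n)^2}.$$

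**Theorem 4.** *Consider (15)–(16) under the assumptions above, and let $v=v_{\alpha,2}$. If $p=o(\ell_n^{1/(2\beta)})$, then*
$$R_n^*\sim Qv^2\sum_{j=1}^pd_j(1)^{2\alpha},\qquad R_n'\sim Qv^2d_p(p)^{2\alpha}. \tag{17}$$
*For an arbitrary sequence $p=p_n$,*
$$R_n^*\to0\iff p=o\big(\ell_n^{\alpha/(2\alpha\beta+1)}\big),\qquad R_n'\to0\iff p=o\big(\ell_n^{1/(2\beta)}\big). \tag{18}$$

The necessary conditions in [7] have $\ln n$ in place of $\ell_n$. For the risk considered here they are therefore not sufficient.

The term $\ln p$ in $d_p(p)$ is an effect of dimension that is separate from the growth of the error variances. When the power is shared among many components, each has a smaller amplitude and is easier to hide, so its blind layer is wider. If $p$ is a power of $\ln n$, this makes the whole problem strictly harder than estimating its noisiest component with all the power.

## 4. PROOFS

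Positive constants $c,C$ do not depend on $n$, $\sigma$ or the underlying law. They may depend on fixed parameters such as $\varepsilon$. The Schwartz space is denoted by $\mathcal S$. The *seminorms of $u$ on a set $I$* are the numbers $\sup_{x\in I}(1+|x|)^i|u^{(j)}(x)|$, $i,j\ge0$.

The first lemma contains the analysis behind both bounds.

**Lemma 1.** *Let $0\le\omega<1$.*

*(a) Let $0<\theta<\frac\pi2(1-\omega^2)$, and let $\psi\in\mathcal S$ be real with spectrum in $[-\omega,\omega]$. There are real $k_N\in\mathcal S$ with spectrum in $[-1,1]$ such that $k_N\to\psi$ in $\mathcal S$ as $N\to\infty$, and every seminorm of $k_N$ on $(-\infty,-N]$ is $O(e^{-\theta N})$.*

*(b) Let $\theta>\frac\pi2(1-\omega^2)$, and let $\psi\in C_c^\infty$ vanish on $[1,\infty)$. There are $h_N\in\mathcal S$ such that the Fourier transform of $h_N(x)e^{-i\omega Nx}$ vanishes on $[-N,N]$, every seminorm of $h_N-\psi$ on $[0,\infty)$ tends to zero, and every seminorm of $h_N$ on $\mathbb R$ is $O(e^{\theta N})$.*

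**Proof.** Take an even $\rho\in C_c^\infty$ with $0\le\rho\le1$ and $\rho=1$ near $[-\omega,\omega]$. The function $\frac i\pi\int\rho(s)(z-s)^{-1}ds$ is analytic in the upper half-plane. Its real part is the Poisson integral of $\rho$ and lies in $[0,1]$. Its boundary value is $\rho+iH$, where the Hilbert transform $H$ is odd and smooth, with bounded derivatives of all orders. For $|t|\le\omega$,
$$H'(t)=\frac1\pi\int\frac{1-\rho(s)}{(s-t)^2}\,ds. \tag{19}$$
As the transition regions of $\rho$ shrink to the points $\pm1$, this tends uniformly to $2/[\pi(1-t^2)]$.

For $\Lambda>0$ put
$$\Phi(t)=\exp\{\Lambda(\rho(t)-1+iH(t))\}.$$
Then $\Phi$ has a bounded analytic extension to the upper half-plane, and $1/\overline\Phi$ has one to the lower half-plane. By the Paley–Wiener theorem [11], multiplying a Fourier transform by $\Phi$ preserves vanishing on $(-\infty,0]$. Multiplying it by $1/\overline\Phi$ preserves vanishing on $[0,\infty)$. Also, $|\Phi^{(j)}|\le C_j(1+\Lambda)^j|\Phi|$.

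(a) Choose $\theta'\in(\theta,\frac\pi2(1-\omega^2))$. By (19) we can take $\rho$ supported in $(-1,1)$ with $\theta'H'<1$ on $[-\omega,\omega]$. Let $\Lambda=\theta'N$ and
$$E_0(x)=\frac1{2\pi}\int\mathcal F\psi(t)\exp\{iN(t-\theta'H(t))-ixt\}\,dt .$$
The seminorms of $E_0$ grow at most polynomially in $N$. For $x\le1$ and large $N$, the derivative of the phase is at least $c(N+|x|)$, and its higher derivatives are $O(N)$. Repeated integration by parts shows that every seminorm of $E_0$ on $(-\infty,1]$ is $O(N^{-i})$ for all $i$.

Multiply $E_0$ by a fixed smooth step equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and call the result $E$. Then $E-E_0=O(N^{-i})$ in $\mathcal S$ for all $i$. Take an even smooth $\chi$ supported in $[-1,1]$ and equal to $1$ on the support of $\rho$. Define real functions $k^0$ and $k_N$ by
$$\mathcal Fk^0=e^{-iNt}\,\Phi\,\mathcal FE,\qquad \mathcal Fk_N=\chi\,\mathcal Fk^0 .$$
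Since $e^{-iNt}\Phi\,\mathcal FE_0=\mathcal F\psi$, we have $k_N\to\psi$ in $\mathcal S$.

The function $k^0$ vanishes on $(-\infty,-N]$. The spectrum of $k_N-k^0$ lies in the set where $|\Phi|=e^{-\theta'N}$. Hence each seminorm of $k_N-k^0$ is at most a power of $N$ times $e^{-\theta'N}$. This proves (a).

(b) By (19) we can take $\rho=1$ on a neighborhood of $[-1,1]$ with $\theta':=1/H'(\omega)<\theta$. Let $\Lambda=\theta'N$ and
$$W_N(t)=\frac{e^{-it-i\Lambda H(\omega)}}{\overline{\Phi(\omega+t/N)}} .$$
The function $\psi(\cdot+1)$ vanishes on $[0,\infty)$. Hence so does $u_N:=\mathcal F^{-1}(W_N\mathcal F\psi)$.

The modulus of $W_N$ is $\exp\{\Lambda[1-\rho(\omega+t/N)]\}$, and its phase is
$$\theta'N[H(\omega+t/N)-H(\omega)]-t .$$
The phase and all its derivatives tend to zero locally uniformly. Its derivatives of positive order are bounded uniformly in $N$ and $t$. Every derivative of $W_N$ is $O(e^{\Lambda})$.

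Take a smooth $\chi$ equal to $1$ on $[-1,1]$ and supported where $\rho=1$. Define
$$\mathcal Fe_N(t)=\chi(\omega+t/N)(1-W_N(t))\mathcal F\psi(t),\qquad h_N=\psi-u_N-e_N .$$
On the support of the cutoff $|W_N|=1$, so $e_N\to0$ in $\mathcal S$. On $[0,\infty)$ we have $h_N-\psi=-e_N$. All seminorms of $h_N$ are $O(e^{\theta'N})$. Finally, $\mathcal Fh_N(t)=0$ when $|\omega+t/N|\le1$. Lemma 1 is proved.

Next we turn a function with no low frequencies into two hypotheses. Fix $c_0$ with $Q_0^{-1}<c_0<\min(Q_0,(b-a)^{-1})$. Fix a density $f_0\le Q_0$ that equals $c_0$ on $[a,b]$ and satisfies $f_0(x)\ge c/(1+x^2)$.

**Lemma 2.** *Fix $\delta>0$ and let $T^{-1}\le D\le C$. Let $h=h_n\in\mathcal S$ be real, with $\mathcal Fh=0$ on $[-(1+\delta)T,(1+\delta)T]$. Suppose that $\sup_{[a,b]}|h|\to0$ and, uniformly in $x$,*
$$|h(x)|\le o(1)\,D^{-1/r}(1+|x-a|/D)^{-2}. \tag{20}$$
*Then for large $n$ there are two laws of $(X,Y)$ with a common design $f$, equal to $c_0$ on $[a,b]$, and with regressions $\pm h/f$. They satisfy $Y^2=M$ and $\mathbb EY=0$, and $f=f_0$ if $r=\infty$. The total variation distance between the two laws of the observed sample tends to zero.*

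**Proof.** For $r=\infty$ take $f=f_0$. For $r=1$ keep $f_0$ on $[a,b]$ and halve it outside. Redistribute the removed mass outside $[a,b]$ in proportion to $(1+|x-a|/D)^{-2}$; the integral of this function over that set lies between $D$ and $2D$. In both cases $f\ge f_0/2$, and $|h|\le\sqrt Mf/2$ for large $n$.

Let $Y$ take the values $y\in\{-\sqrt M,\sqrt M\}$ with conditional probabilities $[1\pm yh(X)/(Mf(X))]/2$. The regressions are $\pm h/f$, and $\mathbb EY=\pm\int h=0$.

Let the subscript $\sigma$ denote convolution with the law of $\sigma\eta$. The densities of $(Z,Y)$ are $[f_\sigma(z)\pm yh_\sigma(z)/M]/2$, and both are at least $f_\sigma(z)/4$. Moreover $f_\sigma(z)\ge c/(\sigma^2+z^2)$. By Plancherel's identity, the chi-square divergence for one observation is at most
$$C\int(\sigma^2+z^2)h_\sigma^2(z)\,dz\le C\sigma^2\int(1+x^2)h^2(x)\,dx\ \sup_{|t|\ge(1+\delta)\sigma T}\big(|\phi(t)|^2+|\phi'(t)|^2\big).$$
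By (20), the integral on the right is at most $C/D\le CT$. By (5), the supremum is at most $n^{-(1+\delta)^\gamma+o(1)}$. Both $\sigma$ and $T$ are bounded by powers of $\ln n$. The divergence is therefore $o(1/n)$, and Lemma 2 is proved.

In any norm, $\|\tilde g-g\|^2+\|\tilde g+g\|^2\ge2\|g\|^2$. Integrating against the minimum of the two sample densities shows that the average risk under the two laws of Lemma 2 is at least
$$(1-o(1))\|h/c_0\|^2. \tag{21}$$
Here the norm may be that of $L_q$ on any subinterval of $[a,b]$.

For later use, we prove Theorems 1 and 2 with an extra parameter $J=J_n\ge1$. Set
$$\Lambda=\kappa\ln T+\tfrac12\ln J,\qquad d(J)=\frac{2\Lambda}{\pi T},$$
so that $d(1)=d$.

**Proof of Theorem 1.** Suppose that $d(J)\le(b-a)/2$ and $\mu/d(J)\to\lambda\in[0,1)$. We show that, under the constraint $\|g^{(\alpha)}\|_q^2\le Q/J$, two hypotheses give the lower bound
$$(Q/J)\,v^2(1-\lambda)^{2\alpha}d(J)^{2\alpha}(1+o(1)) \tag{22}$$
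for the squared $L_q$ loss on $[a+\mu,b-\mu]$. Theorem 1 is the case $J=1$, $\mu=0$.

Fix a small $\delta>0$ and $\lambda'\in(\lambda/(1-\delta),1)$. Choose $u\in C_c^\infty(\lambda',1)$ of unit $L_q$ norm so that
$$\psi(x)=\int_x^\infty\frac{(y-x)^{\alpha-1}}{(\alpha-1)!}u(y)\,dy$$
satisfies $\|\psi\|_{L_q[\lambda',1]}\ge(1-\delta)v(1-\lambda')^\alpha$. For $q<\infty$ this is possible by density and scaling. For $q=\infty$ take $0\le u\le1$ close to $1$ in $L_1[\lambda',1]$. Cut $\psi$ off smoothly on the negative half-line, so that it has compact support.

Put
$$D=(1-\delta)d(J),\qquad N=(1+\delta)TD=(1-\delta^2)\,2\Lambda/\pi .$$
Define the constant $\theta>\pi/2$ by $\theta N=(1-\delta^2/2)\Lambda$. Apply Lemma 1(b) with $\omega=0$, and set
$$h(x)=A\,\mathrm{Re}\,h_N\Big(\frac{x-a}D\Big),\qquad A=(1-\delta)c_0(Q/J)^{1/2}D^{\alpha-1/q}.$$

We check the conditions of Lemma 2. The spectral condition holds because $N/D=(1+\delta)T$. Since $\alpha>1/q$,
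$$\sup_{[a,b]}|h|\le CA\le C\Lambda^\alpha e^{-c\Lambda}\to0 .$$
Condition (20) follows from
$$AD^{1/r}e^{\theta N}\le CJ^{-1/2}T^{-\kappa}\Lambda^\kappa e^{\theta N}=C\Lambda^\kappa e^{-\delta^2\Lambda/2}\to0 .$$

Because $h_N\to\psi$ in every seminorm on $[0,\infty)$, the function $g=h/c_0$ satisfies
$$\|g^{(\alpha)}\|_q\le(1-\delta+o(1))(Q/J)^{1/2}.$$
Thus both hypotheses belong to the model. For large $n$, the interval $[a+\lambda'D,a+D]$ lies in $[a+\mu,b-\mu]$, and
$$\|g\|_{L_q[a+\lambda'D,a+D]}\ge(1-\delta)^2(Q/J)^{1/2}v(1-\lambda')^\alpha D^\alpha(1+o(1)).$$
Apply (21), and then let $\delta\to0$ and $\lambda'\to\lambda$. This gives (22). Theorem 1 is proved.

**Proof of Theorem 2.** We first construct the weights. Given $\theta<\pi/2$, choose a small $\omega>0$, a number $s<1/2$ close to $1/2$, and $\theta_1<\frac\pi2(1-\omega^2)$ such that $2s\theta_1\ge\theta$. Apply Lemma 1(a) with $\theta_1$ and a function $\psi$ with $\psi(0)\ne0$. Set
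$$w_N(u)=\big[k_{sN}(su)\,k_{sN}(-(\tfrac12-s)u)\big]^2 .$$
These functions are nonnegative, have spectrum in $[-1,1]$, and converge in $\mathcal S$ to a nonzero limit. They satisfy (11) with $C_*=s/(\frac12-s)$.

Use (10) with $d(J)$ in place of $d$, and assume $d(J)\to0$. Then $\theta N=\Lambda\to\infty$. By symmetry it suffices to study the fit at $x\in[a+D,(a+b)/2]$.

Let $G_x=\mathbb E\hat G_x$ and $m_x=\mathbb E\hat m_x$. As a quadratic form, $G_x$ dominates the matrix with entries
$$Q_0^{-1}\int_{-N}^Nw_N(u)u^{k+l}du .$$
This matrix has a positive definite limit. Hence the least eigenvalue of $G_x$ is at least $c$ for large $n$. Put $\xi_x=G_x^{-1}m_x$.

*Bias.* We have $\|g\|_2^2\le Q_0\mathbb Eg^2(X)\le Q_0M$ and $\|g^{(\alpha)}\|_q^2\le Q$. By Sobolev's inequality, $g,\dots,g^{(\alpha-1)}$ are bounded on $[a,b]$ by a constant. Write the Taylor polynomial of $g$ at $x$ as
$$P_x(y)=\sum_{k<\alpha}\xi^*_{x,k}[\tau(y-x)]^k .$$
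Then $|\xi_x^*|\le C$, and
$$(m_x-G_x\xi_x^*)_k=\int\zeta_{x,k}(y)[g(y)-P_x(y)]f(y)\,dy. \tag{23}$$

For $y\in[a,b]$, Taylor's formula gives
$$|g(y)-P_x(y)|\le|y-x|^{\alpha-1}\Big|\int_x^y|g^{(\alpha)}(z)|\,dz\Big| .$$
By Fubini's theorem, the part of (23) over $[a,b]$ is at most a constant times
$$B(x):=\tau^{1-\alpha}\int_a^b\frac{|g^{(\alpha)}(z)|}{(1+\tau|z-x|)^2}\,dz .$$
The inequalities of Young and Hölder give
$$\|B\|_q\le C\tau^{-\alpha}\|g^{(\alpha)}\|_q,\qquad \sup B\le C\tau^{1/q-\alpha}\|g^{(\alpha)}\|_q. \tag{24}$$

For $y\notin[a,b]$ and large $n$, the point $u=\tau(y-x)$ lies outside $(-N,C_*N)$, because $D\to0$. Also $|u|\ge\tau(x-a)$ and $|P_x(y)|\le C(1+|u|)^{\alpha-1}$. In the model $\mathcal P_r$, the function $(1+|g|)f$ is bounded in $L_r(\mathbb R)$. By (11) and Hölder's inequality, the remaining part of (23) is at most a constant times
$$L(x):=\tau^{1/r}e^{-\Lambda}[\tau(x-a)]^{-\alpha-1}.$$
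We conclude that
$$|\xi_x-\xi_x^*|\le C[B(x)+L(x)]. \tag{25}$$
In particular, $|\xi_x|\le C$.

*Stochastic error.* The transforms $\mathcal F\zeta_{x,k}$ are uniformly bounded and supported in $[-\tau,\tau]$. Hence, uniformly in $x$, all entries of $\hat G_x-G_x$ and $\hat m_x-m_x$ are bounded by a constant times
$$\Delta_0:=\sum_{j=0}^1\int_{-\tau}^{\tau}\Big|\frac1n\sum_{i=1}^nY_i^je^{-itZ_i}-\mathbb EY^je^{-itZ}\Big|\frac{dt}{|\phi(\sigma t)|}.$$
By (5) and the absence of zeros of $\phi$,
$$\mathbb E\Delta_0^2\le C\tau^2(1+\mathbb EY^2)\,n^{-1+(1-\varepsilon)^\gamma+o(1)}\le n^{-c}. \tag{26}$$
If $\hat G_x$ passes the eigenvalue test, then
$$\hat\xi_x-\xi_x=\hat G_x^{-1}[\hat m_x-m_x-(\hat G_x-G_x)\xi_x].$$
If it fails, then $\Delta_0\ge c$, while $|\hat\xi_x-\xi_x|=|\xi_x|\le C$. In both cases $|\hat\xi_x-\xi_x|\le C\Delta_0\ln n$.

*The layers.* Let $\Gamma=[a,a+D]\cup[b-D,b]$ and $0\le\mu\le D$. By Taylor's formula and the definition of $v$,
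$$\|g-P_{a+D}\|_{L_q[a+\mu,a+D]}\le v(D-\mu)^\alpha\|g^{(\alpha)}\|_{L_q[a,a+D]}.$$
An error of size $e$ in the coefficients at $a+D$ adds at most $CeN^{\alpha-1}D^{1/q}$ to the $L_q$ error on the layer. By (24) and (25), the bias of these coefficients thus contributes at most
$$CN^{1/q-1}D^\alpha\|g^{(\alpha)}\|_q+C\tau^{1/r-1/q}e^{-\Lambda}.$$
The same expression bounds the $L_q$ norm of the bias between the layers, again by (24) and (25). Note that $\tau^{1/r-1/q}e^{-\Lambda}\le CT^{-\alpha}J^{-1/2}$.

The two layers are disjoint, so altogether
$$\begin{aligned}\|\hat g-g\|_{L_q[a+\mu,b-\mu]}\le{}& v(D-\mu)^\alpha\|g^{(\alpha)}\|_{L_q(\Gamma)}+CN^{1/q-1}D^\alpha\|g^{(\alpha)}\|_q\\&+CT^{-\alpha}J^{-1/2}+\Delta,\end{aligned} \tag{27}$$
where $\Delta=CN^{\alpha-1}\Delta_0\ln n$ satisfies $\mathbb E\Delta^2\le n^{-c}$.

Take $J=1$ and $\mu=0$. Since $q>1$ and $N\to\infty$, the last three terms of (27) are $o(D^\alpha)$ in mean square. This gives (13). Letting $\varepsilon\to0$ and using Theorem 1 gives the minimax risk. Theorem 2 is proved.

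**Proof of Corollary 1.** Put $t=T^{-1}\ln T$. For $k<\alpha$, the derivative $g^{(k)}$ is uniformly bounded on $[a,b]$, so its $L_2$ norm on the layers tends to zero. Apply (27) with smoothness $k$, and let $\Delta$ be the largest of the stochastic terms for $k\le\alpha$. Then
$$\|\hat g_k-g\|_2\le o(t^k)+\Delta\quad(k<\alpha),\qquad \|\hat g_\alpha-g\|_2\le Ct^\alpha+\Delta .$$
By Markov's inequality, the event $\hat\alpha<\alpha$ has probability at most $n^{-c}$. On this event the error is at most $C+\Delta$, so its contribution to the risk is negligible. On its complement, $\|\hat g_{\hat\alpha}-\hat g_\alpha\|_2\le\varepsilon t^\alpha$. Theorems 1 and 2 now give the assertion. Corollary 1 is proved.

**Proof of Theorem 3.** For $\lambda<1$ the assertion follows from (22) and (27). Let $\lambda>1$.

*Lower bound for finite $\lambda$.* Take $\omega\in(\sqrt{1-1/\lambda},1)$. Choose $\lambda<\lambda_1<\lambda_2$ and $\delta>0$ with $(1+\delta)\lambda_2(1-\omega^2)<1$. Put $D=\lambda_2d$ and $N=(1+\delta)TD$. We can then choose $\theta>\frac\pi2(1-\omega^2)$ with $\theta N\le(1-c)\kappa\ln T$.

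Apply Lemma 1(b) to a real $\psi\in C_c^\infty(\lambda_1/\lambda_2,1)$ with $\int\psi^2=2$. Set
$$h(x)=c_0A\,\mathrm{Re}\{h_N(u)e^{-i\omega Nu}\},\qquad u=(x-a)/D .$$
By Leibniz's rule and the Riemann–Lebesgue lemma, $g=h/c_0$ satisfies
$$\|g^{(\alpha)}\|_2^2\sim A^2D[\omega(1+\delta)T]^{2\alpha},\qquad \int_{a+\mu}^{b-\mu}g^2\sim A^2D .$$
Choose $A$ so that $\|g^{(\alpha)}\|_2^2=Q$. Then $A\le CT^{-\alpha}D^{-1/2}\to0$ and
$$AD^{1/r}e^{\theta N}\le CT^{-c\kappa}(\ln T)^{1/2}\to0 .$$
Lemma 2 and (21) give the lower bound $Q[\omega(1+\delta)T]^{-2\alpha}(1+o(1))$. Let $\delta\to0$ and $\omega\to\sqrt{1-1/\lambda}$.

*Lower bound for $\lambda=\infty$.* Take a nonzero real $\psi\in\mathcal S$ with spectrum in $\{1+\delta\le|t|\le1+2\delta\}$. Put $h(x)=c_0A\psi(T(x-\frac{a+b}2))$, with $A$ chosen so that $\|h^{(\alpha)}/c_0\|_2^2=Q$. Then $A\le CT^{1/2-\alpha}\to0$, and Lemma 2 applies with $D=1$. Plancherel's identity and (21) give the lower bound $Q[(1+2\delta)T]^{-2\alpha}(1+o(1))$. Let $\delta\to0$.

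*Upper bound.* Take $0<\omega_0<\omega<\sqrt{1-1/\lambda}$. Let $\mathcal F\psi$ be smooth and even, with values in $[0,1]$, equal to $1$ on $[-\omega_0,\omega_0]$ and supported in $[-\omega,\omega]$. Put
$$\tau=(1-\varepsilon)T,\qquad N=(1+\varepsilon)\kappa\theta^{-1}\ln T .$$
If $\theta<\frac\pi2(1-\omega^2)$ is close enough to this bound and $\varepsilon$ is small, then $N\le\tau\mu$ for large $n$.

Take $k_N$ from Lemma 1(a). Multiply $\mathcal Fk_N$ by the Taylor polynomial of degree $2\alpha$ of $1/\mathcal Fk_N$ at zero, and call the product $\mathcal FK$. The polynomial tends to $1$. Hence $K\to\psi$ in $\mathcal S$, and $K$ keeps the spectral and tail bounds of $k_N$. In addition, $\int K=1$ and the moments of $K$ of orders $1,\dots,2\alpha$ vanish.

Write $K_\tau(y)=\tau K(\tau y)$. For $x\in[a+\mu,(a+b)/2]$, consider the ratio
$$g_K(x)=\frac{\mathbb E\{YK_\tau(X-x)\}}{\mathbb EK_\tau(X-x)} .$$
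Estimate its numerator and denominator by deconvolution as in Section 2, and return zero if the estimated denominator is below $1/\ln n$. Use the reflected kernel on the right half. Since $\tau^{1/r}e^{-\theta N}\to0$, the denominator is $f(x)+o(1)$ uniformly. The stochastic error is negligible by the argument following (26).

Extend $g$ and $f$ beyond $[a,b]$ by their Taylor polynomials of degree $\alpha-1$ at the end points, and call the extensions $\bar g$ and $\bar f$. The numerator of $g_K(x)-g(x)$ is
$$\int K_\tau(y-x)[g(y)-g(x)]f(y)\,dy .$$
Replacing $g,f$ by $\bar g,\bar f$ changes it by at most
$$C\tau^{1/r}e^{-\theta N}[\tau(x-a)]^{-2}+C\tau^{-\alpha-1}.$$
The first term comes from $y<a$. The second comes from $y>b$ and uses only the rapid decay of $K$. The $L_2$ norm of this change is $o(T^{-\alpha})$.

After the replacement, the numerator equals
$$f(x)\Big[\int K_\tau(y-x)\bar g(y)dy-g(x)\Big]+\int K_\tau(y-x)[\bar g(y)-g(x)][\bar f(y)-f(x)]\,dy. \tag{28}$$
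Expand both differences in the last integral at $x$ to degree $\alpha-1$. The product of the two polynomials has no constant term and has degree at most $2\alpha-2$, so it integrates to zero. The rest of the product is bounded by
$$C(1+|y-x|)^\alpha\Big[|y-x|^{\alpha}\Big|\int_x^y|\bar g^{(\alpha)}(z)|dz\Big|+|y-x|^{\alpha+1}\Big].$$
As in (24), the last integral in (28) is therefore $O(\tau^{-\alpha-1})$ in $L_2$.

By Taylor's formula, the first bracket in (28) is a Fourier multiplier applied to $\bar g^{(\alpha)}=g^{(\alpha)}\mathbf 1_{[a,b]}$. The multiplier has modulus $|\mathcal FK(t/\tau)-1|\,|t|^{-\alpha}$. Now $\mathcal FK-\mathcal F\psi$ vanishes to order $\alpha$ at zero, and its $\alpha$th derivative tends to zero uniformly. Replacing $K$, or its reflection, by $\psi$ thus costs $o(\tau^{-\alpha})$ in $L_2$.

After this replacement the same multiplier acts on both halves, and its modulus is at most $(\omega_0\tau)^{-\alpha}$. Hence the MISE is at most $Q(\omega_0\tau)^{-2\alpha}(1+o(1))$. Let $\varepsilon\to0$ and $\omega_0\to\sqrt{1-1/\lambda}$. Theorem 3 is proved.

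**Proof of Theorem 4.** Here $q=2$, $r=1$ and $\kappa=\alpha+1/2$, so $d_j(J)$ is $d(J)$ evaluated at $T=T_j$. The earlier bounds hold along every admissible sequence $(\sigma,J)$, and hence uniformly in $j$.

Suppose first that $p=o(\ell_n^{1/(2\beta)})$. Then $T_p/\ln\ln n\to\infty$, and for large $n$,
$$\max_{j\le p}d_j(p)=d_p(p)\to0 .$$

*Upper bounds.* Independence and centering give $\mathbb E\{Y|X_j\}=g_j(X_j)$. Apply (12) to the sample from $(Z_j,Y)$. The bias calculation uses only $\mathbb Eg_j^2(X_j)\le M$. The bound (26) remains valid with $\mathbb EY^2\le Mp$, since $p$ is at most a power of $\ln n$. Thus (27) holds for every component.

With $J=1$, summation gives the upper bound for $R_n^*$. With $J=p$, Minkowski's inequality gives
$$(R_n')^{1/2}\le(v+o(1))(1-\varepsilon)^{-2\alpha}d_p(p)^\alpha Q^{1/2}+C\Big(\frac1p\sum_{j=1}^pT_j^{-2\alpha}\Big)^{1/2}+p^{1/2}n^{-c}.$$
The last two terms are $O(T_p^{-\alpha})=o(d_p(p)^\alpha)$. In both cases let $\varepsilon\to0$.

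*Lower bounds.* Choose a set $\mathcal J$ of active components. For $j\in\mathcal J$, take independent pairs $(X_j,Y_j)$ from the proof of Theorem 1, each with its own sign. The other scores are independent with density $f_0$. Put $Y=\sum_{j\in\mathcal J}Y_j$. Since $\mathbb EY_j=0$ and $Y_j^2=M$, the moment conditions of Section 3 hold.

Reveal all the $Y_j$ to the statistician. Changing one sign changes the law of the data by $o(1)$ in total variation. Averaging (21) over the signs, as in Assouad's lemma [16], bounds the risk below by the sum of the bounds (22) with $\lambda=0$.

For $R_n^*$, make all components active and take $J=1$. For $R_n'$, take $\mathcal J=\{j:(1-\delta)p<j\le p\}$ and $J=|\mathcal J|\ge\delta p$. For $j\in\mathcal J$,
$$d_j(J)\ge(1-\delta)^\beta d_p(p)(1+o(1)).$$
Summing and letting $\delta\to0$ completes the proof of (17).

*Thresholds.* If $p\le C\ell_n^{\alpha/(2\alpha\beta+1)}$, then $\ln T_j\asymp\ln\ln n$ uniformly in $j\le p$. By (17),
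$$R_n^*\asymp p^{2\alpha\beta+1}\ell_n^{-\alpha}.$$
A lower bound for a smaller number of components remains valid for a larger number, because the extra components can be left inactive. This proves the first equivalence in (18).

Sufficiency in the second equivalence follows from (17). If $p$ is not $o(\ell_n^{1/(2\beta)})$, then along a subsequence $p\ge p':=\lfloor c_1\ell_n^{1/(2\beta)}\rfloor$ for every sufficiently small $c_1>0$. We have $T_{p'}\to\infty$ and
$$d_{p'}(p')\to\frac{\nu c_1^\beta}{2\pi\beta}.$$
Choose $c_1$ so that this limit is less than $(b-a)/2$. Then (22) still applies, and the preceding lower bound keeps $R_n'$ away from zero. Theorem 4 is proved.

## 5. CONCLUSIONS

Suppose that Sobolev smoothness is assumed only on the interval where the regression is estimated, and that the predictor may fall outside it. With supersmooth measurement errors, the minimax risk is then determined by two layers of width $2\kappa\ln T/(\pi T)$ at the end points. Polynomial extrapolation into these layers is asymptotically optimal, and knowing the design does not change the minimax constant.

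For smooth designs, the constant of [7] is recovered once the loss is taken far enough from the end points. In additive functional regression with independent scores, the same layers determine how many components can be estimated consistently.

The results have several limits. The asymptotics are driven by $\ln T$, so they set in slowly. The least favorable responses are mixtures, as in [7], and we claim no lower bound for the smaller model in which $Y-g(X)$ is independent of $X$. The critical margin $\mu\sim d$ in Theorem 3 and the case of dependent functional scores remain open.
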